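\documentclass[11pt]{article}\textwidth 160mm\textheight 235mm
\usepackage{amsmath,amsfonts,amssymb}
\def\R{\mathbb{R}}
\def\oR{\overline{\R}}
\def\B{\mathbb{B}}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\oz{\bar{z}}
\def\ov{\bar{v}}
\def\op{\bar{p}}
\def\oq{\bar{q}}
\def\olm{\bar{\lambda}}
\def\lm{\lambda}
\def\ph{\varphi}
\def\th{\theta}
\def\ve{\varepsilon}
\def\dd{\delta}
\def\O{\Omega}
\def\la{\langle}
\def\ra{\rangle}
\def\sub{\partial}
\def\cS{{\cal S}}
\def\cR{{\cal R}}
\def\cC{{\cal C}}
\def\cD{{\cal D}}
\def\gph{{\rm gph}\,}
\def\epi{{\rm epi}\,}
\def\dom{{\rm dom}\,}
\def\rge{{\rm rge}\,}
\def\cl{{\rm cl}\,}
\def\dist{{\rm dist}}
\def\spn{{\rm span}\,}
\def\Limsup{\mathop{{\rm Lim}\,{\rm sup}}}
\def\h{\hfill$\triangle$\vspace*{0.05in}}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
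\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\begin{document}
\vspace*{0.3in}
\begin{center}
{\bf GENERIC EXACTNESS OF SECOND-ORDER SUBDIFFERENTIAL CALCULUS\\ IN VARIATIONAL ANALYSIS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace*{0.05in}

\small{\bf Abstract.} The sum and chain rules for second-order subdifferentials (generalized Hessians) are in general only inclusions. They are known to be equalities under a full rank condition and for special functions, such as convex piecewise linear ones, that can be reduced to this case. We prove that equality is generic, with no assumption of convexity, polyhedrality, or reducibility. Each lower semicontinuous semialgebraic (more generally, definable) function with closed subdifferential graph has a finite stratification such that the exact chain rule holds for every $\cC^2$ inner mapping transversal to it. The exact sum rule holds when the strata of the summands are transversal. Consequently, after almost every shift of the arguments in a definable model, both rules are exact at all points and for all subgradients. Without definability they remain exact, wherever a second-order qualification condition holds, for a residual set of shifts, and this set can have measure zero. In both settings we deduce that, for convex outer functions, tilt stability of a local minimizer is equivalent to strong regularity of the KKT system.

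\normalsize
\section{Introduction}

Second-order variational analysis measures the curvature of functions that are nonsmooth and may take infinite values. One of its principal tools is the {\em second-order subdifferential} $\sub^2\ph$ of Mordukhovich \cite{m92}, which is the coderivative of the subgradient mapping. It yields necessary and sufficient conditions for tilt stability of minimizers \cite{pr} and for Lipschitzian stability of variational systems \cite{dr96}; see the books \cite{m06,rw} for the general theory.

These conditions stay necessary and sufficient only as long as $\sub^2\ph$ is known exactly. In applications $\ph$ is built from simpler functions, either as a composition $\ph=\th\circ\Phi$ with a $\cC^2$ mapping $\Phi$ or as a sum. One therefore wants the {\em exact} rules
\begin{gather}
\sub^2(\th\circ\Phi)(\ox,\ov)(u)=\nabla^2\la\olm,\Phi\ra(\ox)u+\nabla\Phi(\ox)^*\sub^2\th(\Phi(\ox),\olm)\big(\nabla\Phi(\ox)u\big),\label{chain}\\
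\sub^2(\th_1+\th_2)(\ox,\ov_1+\ov_2)(u)=\sub^2\th_1(\ox,\ov_1)(u)+\sub^2\th_2(\ox,\ov_2)(u),\label{sum}
\end{gather}
where $\olm\in\sub\th(\Phi(\ox))$, $\ov=\nabla\Phi(\ox)^*\olm$, and $\ov_i\in\sub\th_i(\ox)$. For convex $\th$, Mordukhovich and Rockafellar \cite[Section~3]{mr} proved the inclusion ``$\subset$'' in \eqref{chain} under the {\em second-order qualification condition} (SOQC)
\begin{equation}\label{soqc}
\sub^2\th(\Phi(\ox),\olm)(0)\cap\ker\nabla\Phi(\ox)^*=\{0\}.
\end{equation}
This inclusion can be strict even when $\th$ is convex, continuously differentiable, and piecewise quadratic. First-order calculus obtains equalities from normal regularity, but subdifferential graphs fail to be normally regular already for the function $|x|$.

Equality in \eqref{chain} is known when $\nabla\Phi(\ox)$ is surjective; see \cite{mo01} and \cite[Theorem~1.127]{m06}. It follows for nondegenerate compositions in which $\th$ can be {\em reduced}, in the spirit of \cite{bs}, to a function of fewer variables by a smooth submersion \cite{mnn,or}. It also holds under SOQC for convex piecewise linear $\th$ and for certain piecewise linear-quadratic penalties \cite[Section~4]{mr}, and the piecewise linear case is again an instance of reduction \cite{ms2}. Mordukhovich and Sarabi \cite{ms} observed that \eqref{sum} had been available only with one smooth summand. From their calculation of generalized Hessians of convex piecewise linear functions they derived \eqref{sum} for one pair of nonsmooth summands: a maximum of affine functions and the indicator of a polyhedron, under an affine independence condition. The lack of general exact rules is still felt. In the recent study of composite problems by Gfrerer and Outrata \cite{go26}, tilt stability is related to stability of the KKT system under the assumption that a certain chain rule is valid.

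The {\em main contribution} of this paper is to show that \eqref{chain} and \eqref{sum} hold generically, at all points simultaneously. We consider lower semicontinuous (l.s.c.) functions $\th\colon\R^m\to\oR:=(-\infty,\infty]$ with closed subdifferential graphs and prove the following.

{\bf(i)} If $\th$ is {\em definable} in an o-minimal structure, then it has a finite stratification such that \eqref{chain} holds for every $\cC^2$ mapping $\Phi$ that is transversal at $\ox$ to the stratum through $\Phi(\ox)$ (Theorem~\ref{main}). The sum rule holds whenever the strata of the summands are transversal (Theorem~\ref{sumrule}). If $\Phi$ is definable or sufficiently smooth, then for {\em almost every} $b\in\R^m$ the chain rule for $\th(\Phi(\cdot)+b)$ is exact everywhere, with no qualification condition to check (Corollary~\ref{ae}).

{\bf(ii)} If $\th$ is {\em arbitrary}, then for a {\em residual} set of shifts $b$ the chain rule is exact at every point satisfying a qualification condition, which for convex $\th$ is SOQC (Theorem~\ref{baire}). Thus the upper estimate of \cite{mr} is generically an equality for every convex outer function. The residual set may be Lebesgue null (Example~\ref{cantor}), so definability is needed in (i).

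The same statements hold for strict graphical derivatives. They do not follow by reduction, since even convex semialgebraic functions may be irreducible along their strata (Example~\ref{four}). The stratification in (i) comes from an existence proof, and we exhibit it only in the piecewise linear case. The statements about generic shifts do not require knowing it.

Genericity results in optimization go back at least to \cite{sr}. The closest to ours are due to Drusvyatskiy, Ioffe, and Lewis \cite{dil}, who perturb a semialgebraic problem by both a shift and a linear tilt. They obtain finitely many critical points with strict complementarity and active manifolds, a setting in which generalized Hessians are known from \cite{lz}. Here only the shift is generic. Our formulas hold for {\em every} tilt and hence cover the nonsmooth points of the subdifferential graph, which cannot be avoided in parametric problems.

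The proof of (i) has two ingredients. Brouwer's fixed point theorem moves the sequences that define limiting normals into the range of $\Phi$. The isotropy of subdifferential graphs shows that multipliers are Lipschitz continuous even without prox-regularity; this step adapts an idea from microlocal geometry \cite[Section~8.3]{ks}. The proof of (ii) rests on Fort's generic continuity argument \cite{fort}.

The paper proceeds as follows. Section~2 collects the background. Section~3 constructs the stratification. Section~4 proves an exact first-order chain rule and expresses normals to the subdifferential graph of a composition through multipliers. Section~5 contains the main results. Section~6 applies them to stability, recovers the sum rule of \cite{ms}, and shows by examples that the assumptions are needed.

We use the notation of \cite{m06,rw}. The symbol $\B$ denotes the closed unit ball, $A^*$ and $\rge A$ are the transpose and the range of a matrix, and $\nabla_i$ is the $i$th partial derivative. The outer limit of sets is written as $\Limsup$. A set is {\em residual} if it contains a countable intersection of open dense sets.

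\section{Tools of Variational Analysis and Tame Geometry}

For $x\in\O\subset\R^n$ and $\ve\ge0$, let $\widehat N_\ve(x;\O)$ be the set of $v$ such that
$$
\la v,x'-x\ra\le\ve\|x'-x\|+o(\|x'-x\|)\;\mbox{ for }\;x'\in\O.
$$
The {\em prenormal cone} $\widehat N(x;\O):=\widehat N_0(x;\O)$ is polar to the {\em tangent cone} $T(x;\O):=\Limsup_{s\downarrow0}(\O-x)/s$. The (limiting) {\em normal cone} and the {\em paratingent cone} at $\ox\in\O$ are
$$
N(\ox;\O):=\Limsup_{x\to\ox,\;x\in\O}\widehat N(x;\O),\qquad T^P(\ox;\O):=\Limsup_{x\to\ox,\;x\in\O,\;s\downarrow0}\frac{\O-x}{s}.
$$
If $\O$ is locally closed, then $N(\ox;\O)$ does not change when prenormals are replaced by $\ve$-normals with $\ve\downarrow0$, or by proximal normals \cite[Theorem~1.6]{m06}. Here $v$ is a {\em proximal normal} at $x$ if $x$ is the unique nearest point of $\O$ to $x+tv$ for some $t>0$. The next facts are \cite[Theorem~6.14 and Example~9.44]{rw}.

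\begin{Proposition}{\bf(inverse images).}\label{inv} Let $C$ be closed, let $F$ be $\cC^1$-smooth, and let $\oq\in\O:=F^{-1}(C)$. Put $\op:=F(\oq)$ and $B:=\nabla F(\oq)$. Then $B^*\widehat N(\op;C)\subset\widehat N(\oq;\O)$. If
\begin{equation}\label{bqc}
N(\op;C)\cap\ker B^*=\{0\},
\end{equation}
then $N(\oq;\O)\subset B^*N(\op;C)$, and there is $\kappa>0$ such that
\begin{equation}\label{mr}
\dist\big(q;F^{-1}(C-c)\big)\le\kappa\,\dist\big(F(q)+c;C\big)\;\mbox{ for all }\;(q,c)\;\mbox{ near }\;(\oq,0).
\end{equation}
\end{Proposition}

Let $\th\colon\R^m\to\oR$ be proper and l.s.c., and let $z\in\dom\th$. The subdifferentials $\widehat\sub\th(z)$ and $\sub\th(z)$ consist of those $\lm$ for which $(\lm,-1)$ is, respectively, a prenormal and a normal to $\epi\th$ at $(z,\th(z))$. Both are empty outside $\dom\th$. By \cite[Theorem~8.9]{rw}, the set $\sub\th(z)$ is the outer limit of $\widehat\sub\th(z')$ as $(z',\th(z'))\to(z,\th(z))$, and each horizontal normal $(\xi,0)$ to $\epi\th$ at $(z,\th(z))$ satisfies
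\begin{equation}\label{hor}
\xi\in\Xi_\th(z):=\Limsup_{z'\to z,\;s\downarrow0}s\,\sub\th(z').
\end{equation}
The mapping $\Xi_\th$ has closed graph and conic values. We write $\th\in CSG$ if $\th$ is proper and l.s.c.\ with {\em closed subdifferential graph}. This class contains all proper l.s.c.\ convex functions and all functions that are continuous relative to a nonempty closed domain, in particular the indicators of closed sets.

For a set-valued mapping $S$ and $(\ox,\oy)\in\gph S$, the {\em coderivative} and the {\em strict graphical derivative} are
\begin{align*}
D^*S(\ox,\oy)(u)&:=\big\{w\,\big|\;(w,-u)\in N((\ox,\oy);\gph S)\big\},\\
D_*S(\ox,\oy)(u)&:=\big\{w\,\big|\;(u,w)\in T^P((\ox,\oy);\gph S)\big\}.
\end{align*}
The {\em precoderivative} $\widehat D^*S$ uses $\widehat N$ in place of $N$. The second-order subdifferential is $\sub^2\th:=D^*\sub\th$.\vspace*{0.05in}

The word {\em definable} refers to a fixed o-minimal structure on the real field \cite{vdd,dm}; the reader may think of semialgebraic sets and functions. All the above constructions preserve definability. We use the monotonicity theorem, definable choice, and smooth cell decomposition. In particular, a definable function of $s$ has a limit in $[-\infty,\infty]$ as $s\downarrow0$, and a definable subset of $\R^k$ either has interior points or has closure of dimension less than $k$. We say that a property holds at a {\em generic point} of an open definable set if it holds on an open dense definable subset. Definable mappings are $\cC^2$-smooth around generic points.

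Fix any integer $r\ge1$. A {\em stratification} $\cS$ of $\R^m$ is a finite partition into definable $\cC^r$ submanifolds (strata) that satisfies Whitney's condition (a). Denoting by $T_\cS(z)$ and $N_\cS(z)$ the tangent and normal spaces at $z$ to the stratum through $z$, this condition says that the mapping $N_\cS$ has closed graph. A stratification is {\em compatible} with a set if the set is a union of strata. Refining a stratification can only decrease $T_\cS(z)$. Let $\pi\colon\R^m\times\R^l\to\R^m$ be the projection. We use the following part of \cite[Theorem~4.8]{dm}.

\begin{Proposition}{\bf(existence of stratifications).}\label{strat} Every finite collection of definable subsets of $\R^m$ admits a compatible stratification. Every finite collection of definable subsets of $\R^m\times\R^l$ admits a compatible stratification $\cR$, together with a stratification $\cS$ of $\R^m$, such that $\pi$ maps each stratum of $\cR$ submersively onto a stratum of $\cS$.
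\end{Proposition}

A $\cC^1$ mapping $\Phi\colon\R^n\to\R^m$ is {\em transversal} to $\cS$ at $x$ if $\rge\nabla\Phi(x)+T_\cS(\Phi(x))=\R^m$, that is,
\begin{equation}\label{tr}
N_\cS(\Phi(x))\cap\ker\nabla\Phi(x)^*=\{0\}.
\end{equation}
Since $N_\cS$ has closed graph, the set of such points $x$ is open.

\section{Definable Functions via Adapted Stratifications}

A family $\{E_s\}_{s>0}$ of sets is {\em definable} if $\{(a,s)|\;s>0,\;a\in E_s\}$ is definable. We always write $E_0:=\Limsup_{s\downarrow0}E_s$. A single set is regarded as a constant family, and then $E_0$ is its closure. We begin with a version of Whitney's wing lemma; compare \cite{loi}.

\begin{Lemma}{\bf(wings).}\label{wing} Let $\{E_s\}$ be a definable family, let $U\subset\R^k$ with $k\ge0$ be open and definable, and let $\gamma_0\colon U\to E_0$ be definable. Then a generic point of $U$ has an open neighborhood $V$ for which there are $\dd>0$ and a definable mapping $\gamma$ on $V\times[0,\dd)$ such that $\gamma(a,0)=\gamma_0(a)$, $\gamma(a,s)\in E_s$, and both $\gamma$ and $\nabla_a\gamma$ are continuous on $V\times[0,\dd)$.
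\end{Lemma}
{\bf Proof}. We use the following observation several times.

$(*)$ If a definable property of $(a,s)$ holds for each $a$ in an open definable set $W$ and all $s\in(0,\dd_a)$, where $\dd_a>0$, then a generic point of $W$ has a neighborhood $V$ such that the property holds on $V\times(0,\dd)$ for some $\dd>0$.

Indeed, $\dd_a$ can be chosen definably, and then it is continuous at generic points.

For fixed $a$, the function $s\mapsto\dist(\gamma_0(a);E_s)$ has lower limit zero as $s\downarrow0$. Being definable, it tends to zero. Definable choice gives $\gamma(a,s)\in E_s$ on some $U\times(0,s_0)$ such that $\gamma(a,s)\to\gamma_0(a)$ for each $a$. Let $g$ be a component of $\gamma-\gamma_0$. It is $\cC^1$-smooth outside a closed definable set of dimension at most $k$, and the fiber of this set over a generic $a$ is finite. By $(*)$ we may pass to an open dense subset of $U$ on which $\gamma_0$ is $\cC^1$-smooth and each point of which has a neighborhood $V$ with $g$ being $\cC^1$-smooth on some $V\times(0,\dd)$.

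The limits $c_i(a):=\lim_{s\downarrow0}\nabla_ig(a,s)\in[-\infty,\infty]$ exist for $i\le k$. If $c_i$ is not zero at generic points, then, up to a change of sign, $c_i>\ve>0$ on an open box. By $(*)$ we get $\nabla_ig>\ve$ on some product $V\times(0,\dd)$. The mean value theorem shows that this is incompatible with $g(\cdot,s)\to0$ pointwise. Hence $\eta:=|g|+\|\nabla_ag\|$ tends to zero as $s\downarrow0$ at generic $a$.

Finally, put $\rho(a):=\limsup_{a'\to a,\,s\downarrow0}\eta(a',s)$. If $\rho$ is not zero at generic points, then $\rho>\ve>0$ on an open box where $\eta(a,s)\to0$. This contradicts $(*)$ applied to the property $\eta<\ve$. Thus $\rho=0$ on an open dense definable set, which gives the required continuity.\h

A limiting normal to a set is generated by a sequence of points that need not lie in the range of $\Phi$. The following property allows us to move such a sequence into the range.

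\begin{Definition}{\bf(sliding).} A family $\{E_s\}$ in $\R^m\times\R^l$ {\sc slides} along a $\cC^1$ submanifold $M\subset\R^m$ if for each $(\oz,\oy)\in E_0$ with $\oz\in M$ there are a neighborhood $V$ of $\oz$ in $M$, a number $\dd>0$, and a continuous mapping $(e,y)\colon V\times[0,\dd)\to\R^m\times\R^l$ such that
$$
e(\cdot,0)=0,\quad y(\oz,0)=\oy,\quad\big(z+e(z,s),y(z,s)\big)\in E_s\;\mbox{ for all }\;z\in V,\;0<s<\dd.
$$
\end{Definition}

A family that slides along $M$ also slides along every submanifold of $M$.

\begin{Lemma}{\bf(sliding and transversality).}\label{slide} The following assertions hold:

{\bf(i)} Every definable family in $\R^m\times\R^l$ slides along all strata of some stratification of $\R^m$.

{\bf(ii)} Let $\{E_s\}$ slide along $M$, and let $\Phi$ be $\cC^1$-smooth with $\oz:=\Phi(\ox)\in M$ and $\rge\nabla\Phi(\ox)+T(\oz;M)=\R^m$. If $(\oz,\oy)\in E_0$, then there are $(x_s,y_s)\to(\ox,\oy)$ as $s\downarrow0$ such that $(\Phi(x_s),y_s)\in E_s$ for all small $s>0$.
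\end{Lemma}
{\bf Proof}. To prove (i), call a set $Y\subset E_0$ good if each of its points has a neighborhood $V$ in $Y$ with a continuous mapping $\gamma$ on some $V\times[0,\dd)$ such that $\gamma(a,0)=a$ and $\gamma(a,s)\in E_s$. Decompose $E_0$ into cells. A cell of dimension $k$ is definably homeomorphic to an open subset of $\R^k$. By Lemma~\ref{wing} it becomes good after removal of a definable subset of smaller dimension. Induction on dimension thus partitions $E_0$ into finitely many good definable sets.

Apply Proposition~\ref{strat} to these sets. A point $(\oz,\oy)\in E_0$ lies in a stratum of $\cR$ that is contained in a good set and is mapped submersively onto the stratum $M\ni\oz$. Take a continuous local section $\sigma$ of this submersion with $\sigma(\oz)=(\oz,\oy)$. The formula $(z+e(z,s),y(z,s)):=\gamma(\sigma(z),s)$ defines the required mapping.

To prove (ii), take $V$, $e$, $y$ from the definition of sliding. The mapping $(x,z)\mapsto\Phi(x)-z$ on $\R^n\times M$ is a submersion at $(\ox,\oz)$. Hence there is a continuous mapping $(X,Z)\colon\ve\B\to\R^n\times V$ such that
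$$
X(0)=\ox,\quad Z(0)=\oz,\quad\Phi(X(c))=Z(c)+c.
$$
As $s\downarrow0$, the continuous mappings $c\mapsto e(Z(c),s)$ tend to zero uniformly on $\ve\B$. For small $s$ they have fixed points $c_s$ by Brouwer's theorem, and $c_s\to0$. Then $\Phi(X(c_s))=Z(c_s)+e(Z(c_s),s)$, so we can take $x_s:=X(c_s)$ and $y_s:=y(Z(c_s),s)$.\h

The next tool uses the fact that $\sub\th$ is a subdifferential and not an arbitrary mapping. On $\R^m\times\R^m$ define
$$
J(z,\lm):=(\lm,-z),\qquad\omega(p,p'):=\la Jp,p'\ra.
$$
A definable set $E\subset\R^m\times\R^m$ is {\em isotropic} if $\omega(\nabla_1\gamma,\nabla_2\gamma)=0$ for every definable $\cC^1$ mapping $\gamma$ from an open subset of $\R^2$ into $E$. It is {\em conic} if $(z,\xi)\in E$ implies $(z,t\xi)\in E$ for all $t>0$. For subanalytic sets, statements of the following type are standard; see \cite[Section~8.3]{ks}.

\begin{Lemma}{\bf(conic limits of isotropic sets).}\label{iso} Let $\{E_s\}$ be a definable family of isotropic subsets of $\R^m\times\R^m$ such that $E_0$ is conic. Then there is a stratification $\cS$ of $\R^m$ with $\xi\in N_\cS(z)$ for all $(z,\xi)\in E_0$.
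\end{Lemma}
{\bf Proof}. Let $\gamma_0$ be a definable $\cC^1$ mapping from an open subset of $\R^2$ into $E_0$. By Lemma~\ref{wing}, near a generic point it is a $\cC^1$ limit of definable mappings into $E_s$. Hence $\omega(\nabla_1\gamma_0,\nabla_2\gamma_0)$ vanishes on a dense set and therefore everywhere. Thus $E_0$ is isotropic.

Let $M\subset\R^m$ be a $\cC^1$ cell, and let $M'$ be the set of $z\in M$ for which $(z,\xi)\in E_0$ with some $\xi\notin N(z;M)$. Suppose that $M'$ has interior points relative to $M$. Then such vectors $\xi=\xi(z)$ can be chosen as a definable $\cC^1$ mapping on a nonempty open part of $M$. Choose a definable $\cC^1$ curve $z(a)$ in this part with $\la\xi(z(0)),\dot z(0)\ra\ne0$. The mapping $\gamma(a,t):=(z(a),t\xi(z(a)))$, $t>0$, takes values in $E_0$, while
$$
\omega(\nabla_1\gamma,\nabla_2\gamma)=-\la\dot z(a),\xi(z(a))\ra\ne0\;\mbox{ at }\;a=0.
$$
This contradiction shows that $M\cap\cl M'$ has smaller dimension than $M$. On the manifold $M\setminus\cl M'$ the desired normality holds. Start with $M=\R^m$, decompose the remainder $M\cap\cl M'$ into cells, and repeat. We obtain a finite partition into manifolds with the desired property, and any compatible stratification inherits it.\h

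Given $\th\in CSG$ with $G:=\gph\sub\th$, consider the two sets and the family
\begin{align*}
E^1&:=\big\{(z,\th(z),\lm)\,\big|\;\lm\in\widehat\sub\th(z)\big\},\\
E^2&:=\big\{(p,\xi)\,\big|\;p=(z,\lm)\in G,\;\xi\in\widehat N(p;G)\big\},\\
E^3_s&:=\big\{(p,d)\,\big|\;p=(z,\lm)\in G,\;p+sd\in G\big\}.
\end{align*}
In each case $z\in\R^m$ is the first variable, and all the remaining variables form $y$.

\begin{Definition}{\bf(adapted stratifications).} A stratification $\cS$ of $\R^m$ is {\sc adapted} to $\th\in CSG$ if the following conditions hold:

{\bf(A1)} For all $z$ we have $\Xi_\th(z)\subset N_\cS(z)$. For all $(z,\lm)\in G$ the sets $\sub\th(z)-\lm$ and $(D_*\sub\th)(z,\lm)(0)$ are contained in $N_\cS(z)$.

{\bf(A2)} For all $(z,\lm)\in G$ and $\tau\in T_\cS(z)$ there is $\mu\in\R^m$ with $(\tau,\mu)\perp N((z,\lm);G)$.

{\bf(A3)} Each of $E^1$, $E^2$, and $\{E^3_s\}$ slides along every stratum of $\cS$.
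\end{Definition}

\begin{Theorem}{\bf(existence of adapted stratifications).}\label{exist} Every definable function $\th\in CSG$ admits an adapted stratification.
\end{Theorem}
{\bf Proof}. Each requirement in (A1)--(A3) is preserved under refinement. It therefore suffices to find a separate stratification for each of them. Lemma~\ref{slide}(i) does this for (A3). We treat the others in three claims.\vspace*{0.03in}

{\bf Claim~1:} {\em The set $G$ is isotropic, and some stratification satisfies $\sub\th(z)-\sub\th(z)\subset N_\cS(z)$ for all $z$.}\\[1ex]
We use the projection formula of Bolte, Daniilidis, Lewis, and Shiota \cite[Proposition~4 and Lemma~8]{bdls}. It gives a finite partition of $\dom\th$ into definable $\cC^1$ manifolds $M$ such that $\th|_M$ is $\cC^1$-smooth and
\begin{equation}\label{proj}
\la\lm,\tau\ra=d(\th|_M)(z)\tau\;\mbox{ for all }\;z\in M,\;\lm\in\sub\th(z),\;\tau\in T(z;M).
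\end{equation}
Any compatible stratification satisfies the second assertion. Now let $\gamma=(z,\lm)$ be a definable $\cC^1$ mapping from an open subset of $\R^2$ into $G$. Near a generic point, $z$ takes values in a single manifold $M$, and both $z$ and $\th\circ z$ are $\cC^2$-smooth. There $\nabla_i(\th\circ z)=\la\lm,\nabla_iz\ra$ by \eqref{proj}. Equality of the mixed derivatives gives $\la\nabla_1\lm,\nabla_2z\ra=\la\nabla_2\lm,\nabla_1z\ra$, which means that $\omega(\nabla_1\gamma,\nabla_2\gamma)=0$. By continuity this holds everywhere.\vspace*{0.03in}

{\bf Claim~2:} {\em Some stratification satisfies $\Xi_\th(z)\subset N_\cS(z)$ for all $z$.}\\[1ex]
The sets $E_s:=\{(z,s\lm)|\;(z,\lm)\in G\}$ are isotropic by Claim~1. Their outer limit is the conic set $\gph\Xi_\th$, so Lemma~\ref{iso} applies.\vspace*{0.03in}

{\bf Claim~3:} {\em Some stratification satisfies {\rm(A2)} and $(D_*\sub\th)(z,\lm)(0)\subset N_\cS(z)$ for all $(z,\lm)\in G$.}\\[1ex]
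Record each secant of $G$ by its midpoint and its rotated direction:
$$
E_s:=\Big\{\Big(\frac{p+p'}{2},\frac{J(p'-p)}{s}\Big)\Big|\;p,p'\in G\Big\}\subset\R^{2m}\times\R^{2m}.
$$
A definable $\cC^1$ mapping $\gamma$ into $E_s$ corresponds linearly to two definable $\cC^1$ mappings $p,p'$ into $G$. Write $p_i:=\nabla_ip$ and $p'_i:=\nabla_ip'$. The form $\omega$ of $\R^{2m}\times\R^{2m}$ takes on $(\nabla_1\gamma,\nabla_2\gamma)$ the value
$$
\frac{1}{2s}\Big[\omega(p'_1-p_1,p'_2+p_2)-\omega(p'_2-p_2,p'_1+p_1)\Big]=\frac1s\Big[\omega(p'_1,p'_2)-\omega(p_1,p_2)\Big]=0.
$$
Hence each $E_s$ is isotropic. The set $E_0$ is conic, because multiplying the second component by $t$ turns $E_s$ into $E_{s/t}$. It contains $(p,Jd)$ whenever $p\in G$ and $d\in T^P(p;G)$. Lemma~\ref{iso} gives a stratification $\cR$ of $\R^{2m}$ such that
\begin{equation}\label{para}
Jd\perp T_\cR(p)\;\mbox{ for all }\;p\in G,\;d\in T^P(p;G).
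\end{equation}
By Proposition~\ref{strat} we can refine $\cR$ so that it is compatible with $G$ and $\pi T_\cR(z,\lm)=T_\cS(z)$ for a stratification $\cS$ of $\R^m$. For $d=(0,\mu)$, relation \eqref{para} says that $\mu\in N_\cS(z)$.

Since $G$ is a union of strata, we have $\widehat N(p;G)\subset N_\cR(p)$ on $G$. The graph of $N_\cR$ is closed, and so $N(p;G)\subset N_\cR(p)$. Thus any $(\tau,\mu)\in T_\cR(z,\lm)$ satisfies (A2), and such a vector exists for each $\tau\in T_\cS(z)$.\h

The next proposition allows each summand in a sum to carry its own stratification.

\begin{Proposition}{\bf(separable sums).}\label{prod} Let $\cS_i$ be adapted to $\th_i\in CSG$ for $i=1,\ldots,l$. Then $\th(z_1,\ldots,z_l):=\sum_i\th_i(z_i)$ belongs to $CSG$, and the products of strata form a stratification adapted to $\th$.
\end{Proposition}
{\bf Proof}. The sets $\widehat\sub\th$ and $\sub\th$ are the products of the corresponding sets for $\th_i$ \cite[Proposition~10.5]{rw}. Up to the order of variables, $G$ is therefore the product of the graphs $G_i$, and its prenormal and normal cones are products as well \cite[Proposition~6.41]{rw}. The sets $\Xi_\th(z)$ and $T^P(p;G)$ are contained in the corresponding products. This gives (A1) and (A2).

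A product of sliding families slides along the product of the manifolds, which settles (A3) for $E^2$ and $\{E^3_s\}$. The set $E^1$ is obtained from the product of the sets $E^1_i$ by adding the function values. Each $\th_i$ is locally bounded below, so along a convergent sequence in $E^1$ all the values $\th_i(z_i)$ are bounded. Hence every point of $\cl E^1$ comes from a point of $\prod_i\cl E^1_i$, and $E^1$ slides too.\h

\section{First-Order Chain Rule and Normals to Subdifferential Graphs}

Coderivatives are not monotone with respect to inclusion of graphs, so we first need an exact formula for $\sub(\th\circ\Phi)$. The following lemma is of a known type (compare \cite{go16}), and we include its short proof.

\begin{Lemma}{\bf(prenormals to inverse images).}\label{pre} In the setting of Proposition~{\rm\ref{inv}}, let $L$ be a subspace orthogonal to $N(\op;C)$ such that $\rge B+L$ is the whole space. Then \eqref{bqc} holds and $\widehat N(\oq;\O)=B^*\widehat N(\op;C)$.
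\end{Lemma}
{\bf Proof}. Condition \eqref{bqc} follows from $L^\perp\cap\ker B^*=\{0\}$. Put $T:=T(\op;C)$. Estimate \eqref{mr} yields $T(\oq;\O)=B^{-1}T$. The polar of $N(\op;C)$ is the Clarke tangent cone \cite[Theorem~6.28]{rw}, which therefore contains $L$. Thus if $\op+s_kd_k\in C$ with $s_k\downarrow0$ and $d_k\to d$, and if $\ell\in L$, then $\op+s_k(d_k+\ell_k)\in C$ for some $\ell_k\to\ell$. This shows that $T+L=T$.

Take $\nu\in\widehat N(\oq;\O)$. If $Bh\in L$, then $\pm h\in B^{-1}T$ and so $\la\nu,h\ra=0$. Hence the formula $\la\xi,Bh+\ell\ra:=\la\nu,h\ra$, $\ell\in L$, defines a vector $\xi$ with $B^*\xi=\nu$. If $d=Bh+\ell\in T$, then $Bh\in T$, and thus $\la\xi,d\ra=\la\nu,h\ra\le0$. Therefore $\xi\in\widehat N(\op;C)$. The opposite inclusion is in Proposition~\ref{inv}.\h

\begin{Theorem}{\bf(exact first-order chain rule without regularity).}\label{first} Let $\cS$ be adapted to $\th\in CSG$, let a $\cC^1$ mapping $\Phi$ be transversal to $\cS$ at $\ox$, and let $\ph:=\th\circ\Phi$. Then
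\begin{equation}\label{fo}
\sub\ph(x)=\nabla\Phi(x)^*\sub\th(\Phi(x))\;\mbox{ for all }\;x\;\mbox{ near }\;\ox.
\end{equation}
\end{Theorem}
{\bf Proof}. We work in an open neighborhood of $\ox$ on which \eqref{tr} holds. Both sides of \eqref{fo} are empty outside $\dom\ph$. Let $x\in\dom\ph$ and $z:=\Phi(x)$. Choose $\lm_0\in\sub\th(z)$, or $\lm_0:=0$ if this set is empty. By (A1) and \eqref{hor}, the subspace $L:=\{(\tau,\la\lm_0,\tau\ra)|\;\tau\in T_\cS(z)\}$ is orthogonal to $N((z,\th(z));\epi\th)$. Lemma~\ref{pre} for $C=\epi\th$ and $F(x,\alpha)=(\Phi(x),\alpha)$ gives
\begin{equation}\label{fore}
\widehat\sub\ph(x)=\nabla\Phi(x)^*\widehat\sub\th(\Phi(x)).
\end{equation}

Let $v\in\sub\ph(x)$. By \eqref{fore} we have $v=\lim\nabla\Phi(x_k)^*\lm_k$, where $(x_k,\ph(x_k))\to(x,\ph(x))$ and $\lm_k\in\widehat\sub\th(\Phi(x_k))$. If $\{\lm_k\}$ were unbounded, normalization would give a unit vector in $\Xi_\th(z)\cap\ker\nabla\Phi(x)^*$, contrary to (A1) and \eqref{tr}. A cluster point $\lm$ of this sequence belongs to $\sub\th(z)$ and satisfies $v=\nabla\Phi(x)^*\lm$.

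Conversely, let $\lm\in\sub\th(z)$, so that $(z,\th(z),\lm)\in\cl E^1$. By (A3) and Lemma~\ref{slide}(ii) there are $x_s\to x$ and $\lm_s\to\lm$ with $\ph(x_s)\to\ph(x)$ and $\lm_s\in\widehat\sub\th(\Phi(x_s))$. Then $\nabla\Phi(x_s)^*\lm_s\in\widehat\sub\ph(x_s)$, and in the limit $\nabla\Phi(x)^*\lm\in\sub\ph(x)$.\h

From now on $\th\in CSG$, the mapping $\Phi\colon\R^n\to\R^m$ is $\cC^2$-smooth, and $\ph:=\th\circ\Phi$. Given $\ox$ and $\olm\in\sub\th(\Phi(\ox))$, put
$$
\oz:=\Phi(\ox),\quad A:=\nabla\Phi(\ox),\quad\ov:=A^*\olm,\quad H:=\nabla^2\la\olm,\Phi\ra(\ox).
$$
For $\cD\in\{D^*,\widehat D^*,D_*\}$, the {\em exact chain rule for $\cD$} at $(\ox,\olm)$ is the equality
\begin{equation}\label{rule}
(\cD\sub\ph)(\ox,\ov)(u)=Hu+A^*(\cD\sub\th)(\oz,\olm)(Au)\;\mbox{ for all }\;u\in\R^n.
\end{equation}
For $\cD=D^*$ this is \eqref{chain}.

\begin{Definition}{\bf(extended qualification condition).} The {\sc extended qualification condition} {\rm(EQC)} holds at $(\ox,\olm)$ if $\ker A^*$ contains no nonzero vector from any of the sets
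\begin{equation}\label{eqc}
\sub^2\th(\oz,\olm)(0),\quad(D_*\sub\th)(\oz,\olm)(0),\quad\sub\th(\oz)-\olm,\quad\Xi_\th(\oz).
\end{equation}
\end{Definition}

This condition is automatic if $\th$ has a locally Lipschitzian gradient. {\em For convex $\th$ it is equivalent to SOQC.} Indeed, the conditions on the first two sets in \eqref{eqc} are then equivalent by \cite[Theorem~3.1]{go26}, and convexity gives
\begin{equation}\label{cvx}
\Xi_\th(\oz)\subset N(\oz;\dom\th)\subset\sub\th(\oz)-\olm\subset(D_*\sub\th)(\oz,\olm)(0).
\end{equation}

We now reduce \eqref{rule} to a statement about an inverse image. Put
$$
F(x,\lm):=(\Phi(x),\lm),\quad\Gamma:=F^{-1}(G),\quad\oq:=(\ox,\olm),\quad\op:=(\oz,\olm),\quad B:=\nabla F(\oq).
$$

\begin{Lemma}{\bf(reduction to the multiplier graph).}\label{red} Assume \eqref{fo} and EQC at $(\ox,\olm)$. Then $\gph\sub\ph$ is locally closed around $(\ox,\ov)$. Moreover, the equalities
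\begin{equation}\label{three}
N(\oq;\Gamma)=B^*N(\op;G),\quad\widehat N(\oq;\Gamma)=B^*\widehat N(\op;G),\quad T^P(\oq;\Gamma)=B^{-1}T^P(\op;G)
\end{equation}
imply the exact chain rule for $D^*$, $\widehat D^*$, and $D_*$, respectively.
\end{Lemma}
{\bf Proof}. Consider the $\cC^1$ mapping $\Psi(x,\lm):=(x,\nabla\Phi(x)^*\lm)$, for which
\begin{equation}\label{dpsi}
\nabla\Psi(\oq)(u,\mu)=(u,Hu+A^*\mu),\qquad\nabla\Psi(\oq)^*(w,-u)=(w-Hu,-Au).
\end{equation}

{\bf Claim~1:} {\em There are a compact neighborhood $Q$ of $\oq$ and $\kappa>0$ such that $\|q'-q\|\le\kappa\|\Psi(q')-\Psi(q)\|$ for all $q,q'\in\Gamma\cap Q$.}\\[1ex]
Otherwise there are distinct $q_k,q'_k\in\Gamma$ converging to $\oq$ such that $(q'_k-q_k)/\|q'_k-q_k\|$ tends to a unit vector $(u,\mu)\in\ker\nabla\Psi(\oq)$. Then $u=0$ and $A^*\mu=0$. Applying $F$ to these secants gives $(0,\mu)\in T^P(\op;G)$, which contradicts EQC.\vspace*{0.03in}

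{\bf Claim~2:} {\em If $Q$ is small, then $\gph\sub\ph$ coincides with the compact set $\Psi(\Gamma\cap Q)$ near $(\ox,\ov)$.}\\[1ex]
The inclusion $\Psi(\Gamma\cap Q)\subset\gph\sub\ph$ follows from \eqref{fo}. If $(x_k,v_k)\to(\ox,\ov)$ in $\gph\sub\ph$, then $(x_k,v_k)=\Psi(x_k,\lm_k)$ with $(x_k,\lm_k)\in\Gamma$ for large $k$. The condition on $\Xi_\th(\oz)$ in EQC makes $\{\lm_k\}$ bounded. Since $G$ is closed, each cluster point $\lm$ lies in $\sub\th(\oz)$, and $A^*(\lm-\olm)=0$. Hence $\lm_k\to\olm$ by EQC, and so $(x_k,\lm_k)\in Q$ for large $k$.\vspace*{0.03in}

{\bf Claim~3:} {\em We have $\nu\in N((\ox,\ov);\gph\sub\ph)$ if and only if $\nabla\Psi(\oq)^*\nu\in N(\oq;\Gamma)$, and the same holds for $\widehat N$. Furthermore, $T^P((\ox,\ov);\gph\sub\ph)=\nabla\Psi(\oq)T^P(\oq;\Gamma)$.}\\[1ex]
By Claims~1 and 2, $\Psi$ is a bi-Lipschitz homeomorphism between neighborhoods of $\oq$ in $\Gamma$ and of $(\ox,\ov)$ in $\gph\sub\ph$. Bounded difference quotients therefore correspond to bounded ones, which gives the formula for $T^P$. For $q\in\Gamma$ near $\oq$ and $\ve\ge0$, the expansion $\la\nu,\Psi(q')-\Psi(q)\ra=\la\nabla\Psi(q)^*\nu,q'-q\ra+o(\|q'-q\|)$ yields
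\begin{align*}
\nu\in\widehat N(\Psi(q);\gph\sub\ph)\;&\Longrightarrow\;\nabla\Psi(q)^*\nu\in\widehat N(q;\Gamma),\\
\nabla\Psi(q)^*\nu\in\widehat N_\ve(q;\Gamma)\;&\Longrightarrow\;\nu\in\widehat N_{\kappa\ve}(\Psi(q);\gph\sub\ph).
\end{align*}
This proves the assertion for $\widehat N$ and, by passing to the limit, the ``only if'' part for $N$. For the ``if'' part, let $\nabla\Psi(\oq)^*\nu=\lim\nu_k$ with $\nu_k\in\widehat N(q_k;\Gamma)$ and $q_k\to\oq$. Put $\ve_k:=\|\nabla\Psi(q_k)^*\nu-\nu_k\|\to0$. The second implication gives $\nu\in\widehat N_{\kappa\ve_k}(\Psi(q_k);\gph\sub\ph)$. Since this graph is locally closed, $\nu$ is a limiting normal at $(\ox,\ov)$.\vspace*{0.03in}

To finish, note that $B(u,\mu)=(Au,\mu)$. Under the first equality in \eqref{three}, Claim~3 and \eqref{dpsi} show that $w\in\sub^2\ph(\ox,\ov)(u)$ if and only if $w-Hu=A^*\eta$ for some $\eta$ with $(\eta,-Au)\in N(\op;G)$. This is \eqref{rule} for $D^*$, and the argument for $\widehat D^*$ is identical. Under the third equality, $T^P((\ox,\ov);\gph\sub\ph)$ consists of the pairs $(u,Hu+A^*\mu)$ with $(Au,\mu)\in T^P(\op;G)$. This is \eqref{rule} for $D_*$.\h

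\section{Exact Second-Order Chain and Sum Rules}

We start with definable outer functions. The inner mapping need not be definable, and one stratification serves all inner mappings.

\begin{Theorem}{\bf(exact second-order chain rule under transversality).}\label{main} Let $\th\in CSG$ be definable, and let $\cS$ be any stratification adapted to $\th$; such a stratification exists by Theorem~{\rm\ref{exist}}. Let $\Phi$ be a $\cC^2$ mapping transversal to $\cS$ at $\ox$. Then for each $\ov\in\sub\ph(\ox)$ there is a unique $\olm\in\sub\th(\oz)$ with $A^*\olm=\ov$. At $(\ox,\olm)$ we have EQC and the exact chain rule \eqref{rule} for each of $D^*$, $\widehat D^*$, and $D_*$.
\end{Theorem}
{\bf Proof}. Theorem~\ref{first} gives \eqref{fo} and the existence of $\olm$. It follows from (A2) that $\sub^2\th(\oz,\olm)(0)\subset N_\cS(\oz)$, and the other three sets in \eqref{eqc} lie in $N_\cS(\oz)$ by (A1). Thus \eqref{tr} implies EQC and, in particular, the uniqueness of $\olm$. By Lemma~\ref{red} it remains to verify \eqref{three}.

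Put $L:=N(\op;G)^\perp$. Since $\pi L\supset T_\cS(\oz)$ by (A2) and $\rge B=(\rge A)\times\R^m$, we have $\rge B+L=\R^{2m}$. Lemma~\ref{pre} gives the second equality in \eqref{three} together with \eqref{bqc}. Hence $N(\oq;\Gamma)\subset B^*N(\op;G)$, and \eqref{mr} holds with $C=G$.

For the opposite inclusion take $\xi\in N(\op;G)$, so that $(\op,\xi)\in\cl E^2$. By (A3) and Lemma~\ref{slide}(ii) there are $q_s\to\oq$ and $\xi_s\to\xi$ with $F(q_s)\in G$ and $\xi_s\in\widehat N(F(q_s);G)$. Proposition~\ref{inv} gives $\nabla F(q_s)^*\xi_s\in\widehat N(q_s;\Gamma)$, and in the limit $B^*\xi\in N(\oq;\Gamma)$.

The inclusion $T^P(\oq;\Gamma)\subset B^{-1}T^P(\op;G)$ holds because $F$ is $\cC^1$-smooth. Conversely, let $Bd\in T^P(\op;G)$. Then $(\op,Bd)\in E^3_0$, and Lemma~\ref{slide}(ii) gives $q_s\to\oq$ and $d_s\to Bd$ such that both $F(q_s)$ and $F(q_s)+sd_s$ belong to $G$. Hence $\dist(F(q_s+sd);G)=o(s)$. By \eqref{mr} we get $\dist(q_s+sd;\Gamma)=o(s)$, and therefore $d\in T^P(\oq;\Gamma)$.\h

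\begin{Corollary}{\bf(exactness everywhere for almost every shift).}\label{ae} Let $\th\in CSG$ be definable. Suppose that $\Phi\colon\R^n\to\R^m$ is either definable and $\cC^2$-smooth, or $\cC^r$-smooth with $r\ge\max\{2,n\}$. Then there is a Lebesgue null set $Z\subset\R^m$ such that for each $b\notin Z$ the conclusions of Theorem~{\rm\ref{main}} hold for $\Phi+b$ at every $\ox\in\R^n$. If $\Phi$ is definable, then $Z$ can be taken closed and definable with $\dim Z<m$.
\end{Corollary}
{\bf Proof}. The mapping $\Phi+b$ is transversal to $\cS$ everywhere if and only if, for each stratum $M$ with $\dim M<m$, the vector $b$ is a regular value of $(x,z)\mapsto z-\Phi(x)$ on $\R^n\times M$. In the $\cC^r$ case take $\cC^r$ strata and apply Sard's theorem, noting that $r>n+\dim M-m$. In the definable case the critical values form a definable set. If it had interior points, definable choice would give on an open set a $\cC^1$ right inverse whose values are critical points, which is impossible. So this set and its closure have dimension less than $m$.\h

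\begin{Theorem}{\bf(exact second-order sum rule for definable functions).}\label{sumrule} Let $\th_1,\ldots,\th_l\in CSG$ be definable functions on $\R^n$ with adapted stratifications $\cS_i$. Put $\ph(x):=\sum_i\th_i(x+b_i)$ with $b_i\in\R^n$, and suppose that
\begin{equation}\label{indep}
\Big[\xi_i\in N_{\cS_i}(\ox+b_i)\;\mbox{ for all }\;i,\quad\xi_1+\cdots+\xi_l=0\Big]\Longrightarrow\xi_1=\cdots=\xi_l=0.
\end{equation}
Then each $\ov\in\sub\ph(\ox)$ has a unique decomposition $\ov=\sum_i\ov_i$ with $\ov_i\in\sub\th_i(\ox+b_i)$, and
\begin{equation}\label{sr}
\sub^2\ph(\ox,\ov)(u)=\sum_{i=1}^l\sub^2\th_i(\ox+b_i,\ov_i)(u)\;\mbox{ for all }\;u\in\R^n.
\end{equation}
For all $(b_1,\ldots,b_l)$ outside a closed definable set of dimension less than $nl$, condition \eqref{indep} holds at every $\ox\in\R^n$.
\end{Theorem}
{\bf Proof}. Take the separable sum $\th$ and the product stratification from Proposition~\ref{prod}, and let $\Phi(x):=(x+b_1,\ldots,x+b_l)$. Then \eqref{indep} is \eqref{tr}. We have $H=0$, and $\sub^2\th$ is the product of the mappings $\sub^2\th_i$. Thus Theorem~\ref{main} gives \eqref{sr}. The last assertion was verified in the proof of Corollary~\ref{ae}.\h

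We now drop definability. A sequence generating a limiting normal can no longer be moved into the range of $\Phi$. It can, however, be reached by varying the shift, and generically this variation produces no additional normals.

Let $C\subset\R^m\times\R^l$ be closed, and let $\Phi$ be $\cC^1$-smooth. Put $F_b(x,y):=(\Phi(x)+b,y)$ and $\O_b:=F_b^{-1}(C)$. We say that $q$ is {\em qualified for $b$} if $q\in\O_b$ and $N(F_b(q);C)\cap\ker\nabla F_b(q)^*=\{0\}$.

\begin{Lemma}{\bf(generic exactness for inverse images of closed sets).}\label{fortl} There is a residual set of $b\in\R^m$ such that at every point $\oq$ qualified for $b$ we have, with $\op:=F_b(\oq)$ and $B:=\nabla F_b(\oq)$,
$$
N(\oq;\O_b)=B^*N(\op;C)\quad\mbox{and}\quad T^P(\oq;\O_b)=B^{-1}T^P(\op;C).
$$
\end{Lemma}
{\bf Proof}. Suppose that $q$ is qualified for $b$. Since $N(\cdot;C)$ has closed graph, each $q'\in\O_{b'}$ with $(q',b')$ near $(q,b)$ is qualified for $b'$. Also $\dist(q;\O_{b'})\to0$ as $b'\to b$ by \eqref{mr}. Define
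\begin{align*}
P_1(b)&:=\big\{(q,\nu)\,\big|\;q\mbox{ is qualified for }b,\;\nu\in N(q;\O_b)\big\},\\
P_2(b)&:=\big\{(q,d,s)\,\big|\;s>0,\;q\mbox{ and }q+sd\mbox{ are qualified for }b\big\}.
\end{align*}

{\bf Claim~1:} {\em For $i=1,2$ and each open set $V$, the set $O_i(V):=\{b\,|\;P_i(b)\cap V\ne\emptyset\}$ is open.}\\[1ex]
For $i=2$ apply the two observations above to $q$ and $q+sd$, keeping $s$ fixed. For $i=1$ let $b_k\to b\in O_1(V)$. By approximation we find $(q,\nu)\in P_1(b)\cap V$ with a proximal normal $\nu$. Thus $q$ is the unique nearest point of $\O_b$ to $q+t\nu$ for some $t>0$. For large $k$ let $q_k$ be a nearest point of $\O_{b_k}$ to $q+t\nu$. Since $\dist(q;\O_{b_k})\to0$, we have $\limsup\|q+t\nu-q_k\|\le t\|\nu\|$. All cluster points of $\{q_k\}$ lie in $\O_b$, and hence $q_k\to q$. The vectors $\nu_k:=(q+t\nu-q_k)/t\in N(q_k;\O_{b_k})$ converge to $\nu$. Thus $(q_k,\nu_k)\in P_1(b_k)\cap V$ for large $k$.\vspace*{0.03in}

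{\bf Claim~2:} {\em For a residual set of $b$ we have $\Limsup_{b'\to b}P_i(b')\subset\cl P_i(b)$, $i=1,2$.}\\[1ex]
This is the argument of Fort \cite{fort}. Let $V$ run over a countable base of open sets. The boundaries of the open sets $O_i(V)$ are closed and nowhere dense; take $b$ outside all of them. If a basic set $V$ contains a point of the outer limit, then $b\in\cl O_i(V)$ and therefore $b\in O_i(V)$. Hence this point lies in $\cl P_i(b)$.\vspace*{0.03in}

Fix $b$ as in Claim~2, and let $\oq=(\ox,\oy)$ be qualified for $b$. The inclusions ``$\subset$'' follow from Proposition~\ref{inv} and the smoothness of $F_b$. For the opposite ones, associate with any sequence $p_k=(z_k,y_k)\to\op$ in $C$ the shifts and points
$$
b_k:=z_k-\Phi(\ox)\to b,\qquad q_k:=(\ox,y_k)\to\oq.
$$
Then $F_{b_k}(q_k)=p_k$ and $\nabla F_{b_k}(q_k)=B$.

If $\xi\in N(\op;C)$, choose $p_k$ and $\xi_k\in\widehat N(p_k;C)$ with $\xi_k\to\xi$. Proposition~\ref{inv} gives $(q_k,B^*\xi_k)\in P_1(b_k)$ for large $k$. Hence $(\oq,B^*\xi)\in\cl P_1(b)$, and so $B^*\xi\in N(\oq;\O_b)$.

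If $Bd\in T^P(\op;C)$, choose $p_k$ and $s_k\downarrow0$ with $\dist(p_k+s_kBd;C)=o(s_k)$. Then $\dist(F_{b_k}(q_k+s_kd);C)=o(s_k)$. By \eqref{mr} there are $d_k\to d$ with $(q_k,d_k,s_k)\in P_2(b_k)$ for large $k$. Hence $(\oq,d,0)\in\cl P_2(b)$, which implies that $d\in T^P(\oq;\O_b)$.\h

\begin{Theorem}{\bf(generic exactness for arbitrary outer functions).}\label{baire} Let $\th\in CSG$, and let $\Phi$ be $\cC^2$-smooth. Then there is a residual set of $b\in\R^m$ for which the composition $\th\circ(\Phi+b)$ has the following property: at every pair $(\ox,\olm)$ satisfying EQC, we have \eqref{fo} and the exact chain rule \eqref{rule} for $D^*$ and $D_*$.
\end{Theorem}
{\bf Proof}. Intersect the residual sets given by Lemma~\ref{fortl} for $C=\epi\th$ and for $C=G$. Take $b$ in the intersection and rename $\Phi+b$ as $\Phi$. Let EQC hold at $(\ox,\olm)$. Since $\Xi_\th$ has closed graph and conic values, the set $\Xi_\th(\Phi(x))\cap\ker\nabla\Phi(x)^*$ contains no nonzero vector when $x$ is near $\ox$. By \eqref{hor}, each point $(x,\ph(x))$ with $x\in\dom\ph$ near $\ox$ is then qualified for $b$ relative to $\epi\th$. The normal cone formula of Lemma~\ref{fortl} gives \eqref{fo}.

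The condition on $\sub^2\th(\oz,\olm)(0)$ in EQC says that $\oq$ is qualified for $b$ relative to $G$. Hence the first and third equalities in \eqref{three} hold, and Lemma~\ref{red} completes the proof.\h

\begin{Corollary}{\bf(generic exactness for convex functions).} The following assertions hold:

{\bf(i)} Let $\th$ be proper, l.s.c., and convex, and let $\Phi$ be $\cC^2$-smooth. For a residual set of $b$, the chain rule \eqref{chain} for $\Phi+b$ holds at every pair $(\ox,\olm)$ satisfying SOQC.

{\bf(ii)} Let $\th_1,\th_2$ be proper, l.s.c., and convex. For a residual set of $(b_1,b_2)$, the sum rule \eqref{sr} holds for all $\ox$ and $\ov_i\in\sub\th_i(\ox+b_i)$ such that
$$
\sub^2\th_1(\ox+b_1,\ov_1)(0)\cap\big(-\sub^2\th_2(\ox+b_2,\ov_2)(0)\big)=\{0\}.
$$
In particular, it holds everywhere if one of the summands has a locally Lipschitzian gradient.
\end{Corollary}
{\bf Proof}. Assertion (i) follows from Theorem~\ref{baire}, since EQC is equivalent to SOQC for convex functions. Assertion (ii) is (i) for the separable sum and $\Phi(x)=(x,x)$.\h

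\section{Applications and Particular Cases}

Let $f\colon\R^n\to\R^n$ be $\cC^1$-smooth. The variational system $0\in f(x)+\sub\ph(x)$ and its KKT form are described by the mappings
$$
S(x):=f(x)+\sub\ph(x),\qquad K(x,\lm):=\big\{f(x)+\nabla\Phi(x)^*\lm\big\}\times\big((\sub\th)^{-1}(\lm)-\Phi(x)\big).
$$
The inverse of $S$ describes the response of $x$ to tilts. The inverse of $K$ describes the response of $(x,\lm)$ to both tilts and shifts. Recall that a mapping is {\em metrically regular} around a point of its graph if its inverse has the Aubin property there, and {\em strongly regular} if its inverse has a single-valued Lipschitzian localization. A point $\ox$ is a {\em tilt-stable} local minimizer of $g$ if, for some $\dd>0$, the minimizer of $g-\la v,\cdot\ra$ over $\ox+\dd\B$ is unique and Lipschitz continuous for $v$ near $0$, and equals $\ox$ at $v=0$.

\begin{Theorem}{\bf(stability of composite systems).}\label{stab} Let $f(\ox)+A^*\olm=0$ with $\olm\in\sub\th(\oz)$, and put $W:=\nabla f(\ox)+H$. Assume either the setting of Theorem~{\rm\ref{main}}, or that $\Phi$ has been shifted by a vector from the residual set of Theorem~{\rm\ref{baire}} and EQC holds at $(\ox,\olm)$. Then:

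{\bf(i)} $S$ is metrically regular around $(\ox,0)$ if and only if $K$ is metrically regular around $((\ox,\olm),0)$. The same equivalence holds for strong regularity.

{\bf(ii)} If $\th$ is convex and $f=\nabla f_0$, the following are equivalent: {\rm(a)} $\ox$ is a tilt-stable local minimizer of $f_0+\ph$; {\rm(b)} $\ox$ is a local minimizer of $f_0+\ph$ and $K$ is strongly regular around $((\ox,\olm),0)$; {\rm(c)} we have
$$
\la u,Wu\ra+\la\eta,Au\ra>0\;\mbox{ for all }\;u\ne0\;\mbox{ and }\;\eta\in\sub^2\th(\oz,\olm)(Au).
$$
\end{Theorem}
{\bf Proof}. Both graphs are locally closed, that of $S$ by Lemma~\ref{red}. A mapping with locally closed graph is metrically regular if and only if its coderivative has trivial kernel. It is strongly regular if and only if, in addition, its strict graphical derivative has trivial kernel; see \cite[Theorem~9.43]{rw} and \cite[Theorem~2.1]{go26}. Consider the two systems
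\begin{align*}
W^*u+A^*\eta=0,&\qquad\eta\in\sub^2\th(\oz,\olm)(Au),\\
Wu+A^*\eta=0,&\qquad\eta\in(D_*\sub\th)(\oz,\olm)(Au).
\end{align*}
By the rules for adding a smooth mapping \cite[Exercise~10.43]{rw}, the kernel of $D^*K$ (respectively, of $D_*K$) is trivial exactly when the first (respectively, the second) system forces $(u,\eta)=0$. By the same rules and \eqref{rule}, the corresponding kernel for $S$ is trivial exactly when the system forces $u=0$. In both systems $u=0$ implies $\eta=0$ by EQC. This proves (i).

In (ii), the function $f_0+\ph$ is strongly amenable at $\ox$ by EQC and \eqref{cvx}. It is therefore prox-regular and subdifferentially continuous there \cite[Proposition~13.32]{rw}. For such functions (a) is equivalent to positive definiteness of $\sub^2(f_0+\ph)(\ox,0)$ \cite[Theorem~1.3]{pr}, which is (c) by \eqref{rule}. It is also equivalent to local minimality together with strong regularity of $S=\sub(f_0+\ph)$ \cite{dl}, which is (b) by (i).\h

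Theorem~\ref{stab}(i) compares two mappings. It does not identify metric regularity with strong regularity, which can differ for definable functions; see \cite{om}. We next return to the sum rule of \cite{ms}.

\begin{Example}{\bf(piecewise linear functions).} {\rm Let $\th\in CSG$ be definable, and let the strata of $\cS$ be relatively open subsets of affine subspaces. Suppose that for each $\oz$ there is a vector $a$ such that
$$
\th(z+\tau)=\th(z)+\la a,\tau\ra\;\mbox{ for all }\;z\;\mbox{ near }\;\oz\;\mbox{ and all small }\;\tau\in T_\cS(\oz).
$$
Then $\cS$ is adapted to $\th$. Indeed, all subgradients near $\oz$ lie in $a+N_\cS(\oz)$, which gives (A1). The graph $G$ is locally invariant under translations by $(\tau,0)$, which gives (A2). For (A3), take the curve provided by Lemma~\ref{wing} with $k=0$ and translate it by $z-\oz$, adding $\la a,z-\oz\ra$ to the function value in the case of $E^1$.

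This applies to $\th_1(x)=\max_i\{\la a_i,x\ra-\alpha_i\}$ and to the indicator $\th_2$ of a polyhedron $\{x|\;\la d_t,x\ra\le\beta_t\mbox{ for all }t\}$. The strata are the sets on which the active index set $I_1(x)$, respectively $I_2(x)$, is constant, with the exterior of the polyhedron as one more stratum for $\th_2$. For $b_1=b_2=0$ condition \eqref{indep} reads
$$
\spn\big\{a_i-a_j\,\big|\;i,j\in I_1(\ox)\big\}\cap\spn\big\{d_t\,\big|\;t\in I_2(\ox)\big\}=\{0\}.
$$
It holds if the active vectors $(a_i,1)$ and $(d_t,0)$ are linearly independent. Thus the sum rule of \cite[Theorem~5.8]{ms} is a case of Theorem~\ref{sumrule}.}
\end{Example}

Piecewise linear functions can also be treated by reduction \cite{ms2}. The next function, modeled on Whitney's four-sheet example \cite{wh}, cannot.

\begin{Example}{\bf(exactness without reducibility).}\label{four} {\rm Consider the semialgebraic function
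$$
\th(t,y_1,y_2):=|y_1|+|y_2|+|y_1-y_2|+|y_1-ty_2|+t^2+y_2^2.
$$
It is convex, since both functions $\pm(y_1-ty_2)+t^2+y_2^2$ are convex. For any stratification we have $(1,0,0)\in T_\cS(t,0,0)$ for all but finitely many $t$. Outside a fixed finite set of points of the $t$-axis, Theorem~\ref{main} therefore applies to every $\cC^2$ mapping $\Phi\colon\R^2\to\R^3$ that crosses this axis transversally.

However, near a point $(t_0,0,0)$ with $t_0>1$ there is no representation $\th=\vartheta\circ h+g$ with a $\cC^1$ function $g$ and a $\cC^1$ submersion $h$ into $\R^2$. Otherwise the set of nondifferentiability points
$$
Y=\big\{(t,y_1,y_2)\,\big|\;y_1y_2(y_1-y_2)(y_1-ty_2)=0\big\}
$$
would locally be a union of fibers of $h$, and its tangent cones along a fiber would be linearly equivalent. These cones are unions of four planes on the axis and single planes elsewhere. So the fiber through $(t_0,0,0)$ would be an interval of the axis. This is impossible, because the cross-ratio of the four planes varies with $t$.}
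\end{Example}

The remaining examples show that the exceptional shifts, definability in Corollary~\ref{ae}, and closedness of the subdifferential graph cannot be dispensed with. In the first two we use the formula $\sub^2g(x)(1)=\sub(g')(x)$ for functions $g\colon\R\to\R$ with Lipschitzian derivative \cite[Proposition~1.120]{m06}.

\begin{Example}{\bf(exceptional shifts).} {\rm Let $\th_1(x):=\frac12\max\{x,0\}^2$ and $\th_2(x):=\frac12\min\{x,0\}^2$. Then SOQC holds everywhere and $\th_1+\th_2=\frac12x^2$, but
$$
\sub^2(\th_1+\th_2)(0)(1)=\{1\}\ne[0,1]+\{0,1\}=\sub^2\th_1(0)(1)+\sub^2\th_2(0)(1).
$$
The conclusion of Theorem~\ref{stab}(ii) fails too. The origin is tilt-stable, while $\th_1(\cdot-\ve)+\th_2(\cdot+\ve)$ is minimized on the whole interval $[-\ve,\ve]$.}
\end{Example}

\begin{Example}{\bf(the residual set can be Lebesgue null).}\label{cantor} {\rm Let $C$ be the middle-third Cantor set in the circle $\R/\mathbb{Z}$, so that $C-C$ is the whole circle. Let $c_j$ be the midpoints of its gaps. The set $C':=C\cup\{c_j|\;j\ge1\}$ is compact and null. Choose decreasing radii $r_j>0$ such that the arc $I_j:=[c_j-r_j,c_j+r_j]$ misses $C$ and the closed $2r_j$-neighborhood of $C'$ has measure less than $2^{-j}$. Let $g\colon\R\to\R$ be a function whose derivative is a primitive of the periodic characteristic function of $\bigcup_jI_j$. Then $g$ is convex and $g'$ is Lipschitz continuous. Since the points $c_j$ accumulate at each point of $C$, we have $1\in\sub^2g(x)(1)$ whenever $x\in C$ modulo $1$.

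The set $Z_j:=\bigcup_{i\ge j}(I_i-I_j)$ lies in a translate of the closed $2r_j$-neighborhood of $C'$. By the Borel--Cantelli lemma, for almost every $b$ there is $j_0$ such that $\pm b\notin Z_j$ for all $j\ge j_0$. Then $I_i\cap(I_j-b)=\emptyset$ for all $i,j\ge j_0$. Choose $x\in C$ with $x+b\in C$. A small neighborhood of $x$ misses the arcs $I_j$ and $I_j-b$ with $j<j_0$. On this neighborhood the derivative of $\ph:=g+g(\cdot+b)$ is Lipschitz continuous with constant $1$. Hence
$$
2\in\sub^2g(x)(1)+\sub^2g(x+b)(1)\quad\mbox{while}\quad\sub^2\ph(x)(1)\subset[-1,1].
$$
Thus for $\th_1=\th_2=g$ the sum rule \eqref{sr} holds everywhere for a residual set of shifts, but fails somewhere for almost every shift.}
\end{Example}

\begin{Example}{\bf(nonclosed subdifferential graph).} {\rm Let $\th(t,y):=0$ for $y\le0$ and $\th(t,y):=1+t^2$ for $y>0$. This function is l.s.c.\ and semialgebraic. Take $\Phi(x):=(b_1,x+b_2)$ with $b_1\ne0$, $\ox:=-b_2$, and $\olm:=0$. Near $(\oz,0)$ the set $\gph\sub\th$ is the graph of the normal cone mapping of the half-plane $\{y\le0\}$. Hence the right-hand side of \eqref{chain} at $u=1$ contains $1$. On the other hand,
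$$
\gph\sub\ph=\big(\R\times\{0\}\big)\cup\big(\{\ox\}\times\R_+\big).
$$
The normal cone to this set at $(\ox,0)$ is the union of the coordinate axes, and so $\sub^2\ph(\ox,0)(1)=\{0\}$. Thus \eqref{chain} fails for every shift with $b_1\ne0$.}
\end{Example}

\end{document}
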